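# Overcoming Free-Riding in Data Collaboration: A Hold-Up Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative learning on a revenue-maximizing platform when agents privately choose the quality of their data at a cost. We show that a platform that verifies no data and commits to no prices can overcome free-riding, provided that agents can use their own data without it. The platform pools all submissions, does not use an agent's own submission to set her price, and makes repeated offers under a discount factor $\delta$. We consider learning tasks in which own and others' data are substitutes and each agent would collect some data on her own. We prove that stationary equilibria exist, and that in all of them each agent collects data with a probability bounded below independently of the number $n$ of agents. If a random fraction of a large market holds enough data to learn the tasks, all these equilibria approach the first best as $n\to\infty$ and then $\delta\to1$. For Gaussian mean estimation with a common linear cost and any covariance matrix of effective dimension $d$, the loss per agent is at most $C(1-\delta)+e^{C/(1-\delta)}d/n$. When agents share one parameter, the scale $1-\delta\asymp1/\log n$ is critical: faster price revision brings free-riding back. Finally, if the platform makes a single offer in the Gaussian model, every equilibrium captures at least a share of the first-best gains that depends only on the cost, whatever the number of agents and the covariance matrix.

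## 1 Introduction

Firms that pool their data learn more than they could alone, but each would prefer that the others pay for collecting it. When they share a task and access is free, the whole group may collect no more than one firm would. The standard remedies need a designer who announces a reward rule before any data is collected and then enforces it. A commercial platform often acts differently. It sets prices to maximize revenue from data that already exists, and it may lower a price that has been refused.

Alaei, Daei Naby, Makhdoumi, and Malekian [1] ask whether revenue maximization itself mitigates free-riding. They derive the optimal mechanism for privately known data quality. For uniform quality distributions and small correlations, they show that it makes efforts strategic complements. This leaves open how much data is collected and how efficient the outcome is. In fact, total spending on effort in their Gaussian game is at most the rank of the covariance matrix, however many agents there are (Proposition A.3). This paper gives conditions under which revenue maximization makes a large market efficient.

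### Overview of Our Model and Main Results

As in [1], quality is private, all data enters the pool, and an agent's price may depend on the qualities of the others. We make three changes:

- An agent who does not buy can still use her own data.
- She chooses her quality in private, so its distribution is determined in equilibrium.
- The platform may make a new offer after a refusal. Rounds are discounted by $\delta$, and $\delta=0$ is the one-shot case.

Our first main result (Theorem 1) covers general tasks in which own and others' data are substitutes and each agent would collect some data alone. In every stationary equilibrium, each agent collects a fixed amount of data with probability at least $e^{-C/(1-\delta)}$, regardless of the size of the market. If she were known to free-ride, the platform would charge her more than it costs her to work alone. Frequent offers also make delay and duplicated collection negligible. Hence, if a random fraction of the market suffices to learn the tasks, both error and spending per agent vanish as $n\to\infty$ and then $\delta\to1$. The platform captures all the gains.

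For Gaussian mean estimation with a common linear cost, Theorem 2 gives a finite-market bound for every covariance matrix. It also shows that the order of limits matters. With a common parameter and $\delta\to1$, the market is asymptotically efficient when $(1-\delta)\log n$ is above one constant and inefficient when it is below another.

Our second main result concerns a single offer, the counterpart of the mechanism in [1]. Under a stronger form of substitutability, Theorem 3 determines large-market welfare exactly. For the Gaussian model, Theorem 4 bounds the price of anarchy, measured in gains from collaboration, uniformly over the number of agents and the covariance matrix.

### Related Work

**Free-Riding in Collaborative Learning.** The mechanisms of [2, 3] reward observable contributions, and those of [4–7] test the submitted data. All of them commit to their rules in advance. For normal mean estimation with known, equal costs, [5] comes within a factor of two of the optimal total loss, which is a much faster rate than ours. Our platform follows no reward rule and pursues only its revenue. Our efficiency result also covers general tasks and extends to private costs. We know of no earlier efficiency result of this kind for collaborative learning.

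**Hold-Up and the Coase Conjecture.** The closest idea is due to Gul [8]. He shows that hidden investment and frequent offers lead a single buyer to invest efficiently, with the seller taking the surplus. Parts (i) and (iii) of Theorem 1 adapt his reasoning. With a data externality, however, the bilaterally efficient choice is to free-ride, and the pool is supplied by the rare types who do otherwise. Welfare therefore depends on how rare they are, which we bound from both sides.

We use the stationary equilibria of [9–11], and our bound on delay follows the envelope proof of the Coase conjecture in [12]. That outside options drive investment goes back to [13]. Single-buyer hold-up with endogenous value distributions is studied in [14–17], and equal-revenue distributions like the one in Theorem 3 appear in [8, 15].

**Data Markets.** Li [18] studies a committed seller whose buyer can acquire further information. Bergemann, Bonatti, and Gan [19] study data externalities in large markets with exogenous data. Xie [20] studies hold-up and portability on developer platforms, where spillovers keep investment below the first best.

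Section 2 presents the model. Section 3 treats repeated offers, Section 4 treats a single offer, and Section 5 concludes. Proofs are in the appendix.

## 2 Environment

There are $n$ agents. Agent $i$ obtains data of quality $q_i\in[0,Q]$ at cost $c_i(q_i)$, where $c_i$ is continuous and non-decreasing with $c_i(0)=0$.

**Errors and Values.** With access to everyone's data, agent $i$ has expected error $L_i(\mathbf q)\in[0,1]$, which is continuous and non-increasing in every coordinate. With only her own data her error is $\ell_i(q_i):=L_i(q_i,\mathbf 0)>0$, normalized so that $\ell_i(0)=1$. Her value for access is
$$w_i(\mathbf q):=\ell_i(q_i)-L_i(\mathbf q).$$

**Assumption 1** (Learning Task). *For every $i$: (i) for each $\mathbf q_{-i}$, the function $w_i(\cdot,\mathbf q_{-i})$ is non-increasing, and is either strictly positive or identically zero; (ii) $\ell_i+c_i$ has a unique minimizer $a_i$, and $a_i>0$.*

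We call $a_i$ the *stand-alone quality* and $K_i:=\ell_i(a_i)+c_i(a_i)<1$ the *stand-alone loss*.

**The Platform.** Agents first draw their qualities privately and independently, from distributions $F_i$ of their choice. They submit their data and qualities, and keep a copy. In rounds $t=0,1,\dots$ the platform offers agent $i$ access to the others' data at a price $p_t$, until she accepts. Both sides know $\mathbf q_{-i}$. If she accepts in round $T$, the platform earns $\delta^Tp_T$ and her loss is
$$c_i(q_i)+(1-\delta^T)\,\ell_i(q_i)+\delta^T\big(L_i(\mathbf q)+p_T\big),\tag{1}$$
where $\delta\in[0,1)$ and $0^0=1$.

The platform's only commitment is confidentiality: its offers to an agent do not depend on her own submission. Submitting truthfully is therefore weakly optimal. Appendix A.1 discusses a variant in which the platform sees no submissions.

**Pricing.** Given $F_i$ and $\mathbf q_{-i}$, give the agent a uniform *rank* $u\in(0,1]$ and quality $F_i^{-1}(u):=\min\{q:F_i(q)\ge u\}$. The platform faces the *demand curve*
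$$v(u):=w_i\big(F_i^{-1}(u),\mathbf q_{-i}\big),$$
which is non-increasing and left-continuous. Such functions are extended to $0$ by their right limit.

We use the standard description of stationary bargaining equilibria [10, 11]. Rank $u$ accepts any price up to $P(u)$, where $P$ is non-increasing, left-continuous, and $[0,1]$-valued. When the ranks in $(u,1]$ remain, the platform's continuation revenue is the bounded solution of
$$R(u)=\max_{y\in[u,1]}\big\{(y-u)P(y)+\delta R(y)\big\}.\tag{2}$$
Let $Y(u)$ be the set of maximizers and $y(u):=\min Y(u)$. We call $P$ a *stationary solution* if the marginal rank is indifferent between buying and waiting:
$$P(u)=(1-\delta)v(u)+\delta P(y(u))\quad\text{for all }u\in(0,1].\tag{3}$$

A *price path* for $v$ is a sequence $p_t=P(u_{t+1})$, where $P$ is a stationary solution, $u_0=0$, $u_1\in Y(0)$, and $u_{t+1}=y(u_t)$ for $t\ge1$. The ranks in $(u_t,u_{t+1}]$ buy in round $t$. If $v\equiv0$, all prices are zero and $T=0$. If $\delta=0$, then $P=v$ and we identify a path with its first price, which is a monopoly price.

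**Equilibrium.** An agent with value $z$ who faces the path $\mathbf p$ earns the rent $\rho(z,\mathbf p):=\sup_t\delta^t(z-p_t)^+$. A *stationary equilibrium*, or simply an *equilibrium*, consists of distributions $F_i$ and, for each $i$ and almost every $\mathbf q_{-i}$, a public lottery over price paths for the resulting demand curve. Each $F_i$ must be supported on the minimizers of
$$J_i(q):=\ell_i(q)+c_i(q)-\mathbb E\,\rho\big(w_i(q,\mathbf q_{-i}),\mathbf p\big).$$

### 2.1 Mean Estimation from Gaussian Signals

Our main example is that of [1]. Agent $i$ estimates $\theta_i$, where $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\Sigma)$. The matrix $\Sigma$ may be singular and is normalized to have unit diagonal. Her signal is $s_i=\theta_i+z_i$, with independent noise $z_i\sim\mathcal N(0,1/q_i)$. Then $L_i(\mathbf q)=\operatorname{Var}(\theta_i\mid\mathbf s)$ and $\ell_i(q)=1/(1+q)$.

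In this *Gaussian model* all agents have cost $cq$ with $c\in(0,1)$. The stand-alone quality is $a=c^{-1/2}-1$, which we assume is at most $Q$, and the stand-alone loss is $K=c(1+2a)$. Assumption 1 holds by Lemma C.2(i). With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $\Sigma$, the *effective dimension* is
$$d:=\sum_k\frac{a\lambda_k}{1+a\lambda_k}\le\operatorname{rank}\Sigma .$$

## 3 Efficiency without Price Commitment

### 3.1 Preliminary Definitions

In an equilibrium, write $\bar L_i(q):=\mathbb E\,L_i(q,\mathbf q_{-i})$ and $\bar w_i:=\ell_i-\bar L_i$. Let $\Pi_i$ be the expected revenue from agent $i$. Her *social loss* $S_i$ is the expectation of (1) without the payment. The *first best* is $S^*:=\min_{\mathbf q}\sum_i[L_i(\mathbf q)+c_i(q_i)]\ge0$.

Let $\Lambda_i(\eta,q^\circ)$ be agent $i$'s expected pooled error when she has no data and every other agent independently has quality $q^\circ$ with probability $\eta$, and zero otherwise. A *large market* is a sequence of markets with $n\to\infty$ in which the pairs $(\ell_i,c_i)$ come from a fixed finite set and
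$$\frac1n\sum_i\Lambda_i(\eta,q^\circ)\to0\quad\text{for all fixed }\eta,q^\circ>0 .$$
A common task $L_i(\mathbf q)=\ell(\sum_jq_j)$ with $\ell(\infty)=0$ has this property.

### 3.2 Our Main Result

Since $\ell_i(0)=1>K_i$, we can fix $q^\circ>0$ such that $\beta:=\max_i\big(K_i/\ell_i(q^\circ)\big)^{1/3}<1$.

**Theorem 1.** *Under Assumption 1, an equilibrium exists for every $\delta\in[0,1)$. There is a constant $C$, depending only on $\beta$, such that in every equilibrium and for every $i$:*

*(i) the largest quality in the support of $F_i$ is $a_i$, and $S_i+\Pi_i=K_i$;*

*(ii) $\Pr(q_i>q^\circ)\ge\eta:=e^{-C/(1-\delta)}$, and hence $\bar L_i(0)\le\Lambda_i(\eta,q^\circ)$;*

*(iii) $S_i\le\big(2(1-\delta)+3\bar L_i(0)\big)/\ell_i(a_i)$.*

*Consequently, in a large market,*
$$\lim_{\delta\to1}\ \limsup_{n\to\infty}\ \sup_{\text{equilibria}}\ \frac1n\sum_iS_i=0 .$$

Part (i) is the hold-up: each agent is exactly as well off as she would be alone. Part (ii) says that this limits free-riding, however much data the others supply. Part (iii) says that once the pool is good, frequent offers waste little.

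### 3.3 Our Result in the Case of Mean Estimation from Gaussian Signals

**Theorem 2.** *In the Gaussian model there are constants $C,\kappa>0$, depending only on $c$, such that every equilibrium satisfies the following.*

*(i) For every $\Sigma$,*
$$\frac1n\sum_iS_i\le C(1-\delta)+e^{C/(1-\delta)}\,\frac dn .$$

*(ii) If $\theta_1=\dots=\theta_n$, $n\ge2$, and $(1-\delta)\log n\le\kappa$, then $S_i\ge\mathbb E\,L_i(\mathbf q)\ge c^{3/2}/2$ for every $i$.*

For large $n/d$, taking $1-\delta=2C/\log(n/d)$ gives a loss per agent of $O(1/\log(n/d))$. With a common parameter we have $d<1$, so the two parts locate the transition at $1-\delta\asymp1/\log n$. Under faster revision, the agents who collect data are so rare that even the whole market contains too few of them.

## 4 What if the Platform Makes a Single Offer?

Let $\delta=0$. The platform then posts a monopoly price for each $\mathbf q_{-i}$, which maximizes revenue among ex post incentive compatible and individually rational mechanisms for selling access [21]. This is a personalized threshold and pricing mechanism in the sense of [1]. Since agents keep their data, it sells to those *below* the threshold.

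**Theorem 3.** *Let $\delta=0$ and let Assumption 1 hold. Suppose that $\ell_i$ is strictly decreasing and $w_i/\ell_i$ is non-increasing in $q_i$. In every equilibrium,*
$$F_i(q)\le\frac{\ell_i(a_i)}{\ell_i(q)}\ \text{ for } q\le a_i,\qquad\text{and}\qquad c_i(a_i)\le S_i\le c_i(a_i)+\bar L_i(a_i).$$

In a large market, the average of $\bar L_i(a_i)$ vanishes by Theorem 1(ii). Welfare is then the same as if every agent collected her stand-alone data and shared it.

**Example 1.** Let $L_i(\mathbf q)=\ell(\sum_jq_j)$ with $\ell(q)=(1+q)^{-\alpha}$. Let the cost be $cq$ with $0<c<\alpha$, and let $Q$ be large. Under free access, the best response is $(a-\sum_{j\ne i}q_j)^+$, so total quality is $a$ in every pure equilibrium. The limiting losses are as follows.

| Regime | Social loss per agent as $n\to\infty$ |
|---|---|
| No collaboration | $\ell(a)+ca$ |
| Free access | $\ell(a)$ |
| Single offer | $ca$ |
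| Frequent offers ($\delta\to1$ afterwards) | $0$ |

The gains from free access and from a single offer add up exactly to the first-best gain. Since $ca/\ell(a)=\alpha a/(1+a)$, a single offer captures more than the share $1/(1+\alpha)$. It beats free access whenever $\alpha\le1$.

In the Gaussian model we can dispense with large markets. Define
$$H:=\sum_k\frac{(\lambda_k-1)^2}{1+a\lambda_k},\qquad \xi:=\sqrt{\frac{1+\log(1+a)}{1+a}}<1 .$$

**Theorem 4.** *In the Gaussian model with $\delta=0$, for every $n$, every $\Sigma$, and every equilibrium:*

*(i) $\mathbb E\,q_i\ge a^2/(2(1+a))$ for all $i$;*

*(ii) $\sum_i\bar L_i(a)\le2(1+1/a)\sum_iL_i(a,\dots,a)$;*

*(iii) the gain from collaboration satisfies*
$$nK-\sum_iS_i\ \ge\ \frac{1-\xi}{3(1+a)}\,H\ \ge\ \frac{1-\xi}{7}\,(nK-S^*).$$

When data is cheap, each agent thus collects at least about half of her stand-alone amount in expectation. For small correlations, $(1+a)H$ is approximately $\sum_i\sum_{j\ne i}\Sigma_{ij}^2$, the sum of the centrality measures of [1]. Part (iii) shows that $H$ measures both revenue and first-best gains for arbitrary correlations, up to factors that depend only on $c$.

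## 5 Conclusion

When agents can fall back on their own data, the threat of being held up gives them a reason to collect it. Under our assumptions, this sustains a large pool, and frequent offers remove nearly all the waste.

The analysis relies on stationarity, on confidential submissions, and on sharing being costless. The gains go to the platform, and our rate of convergence is logarithmic. Natural next questions are whether competition among platforms can return some of the gains to agents without restoring free-riding, and what happens when sharing has a privacy cost.

## Supplementary Materials

## A Additional Results and Details

### A.1 Clarifying Modeling Assumptions

**Confidentiality.** Suppose instead that data is aggregated securely, negotiations are private, and neither side observes $\mathbf q_{-i}$. The demand curve is then $\bar w_i(F_i^{-1}(u))$. Theorems 1–4 hold with the same proofs, reading $\bar w_i$ for $w_i(\cdot,\mathbf q_{-i})$ in the pricing stage.

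**Known Costs.** Efficiency does not require the platform to know each agent's cost.

**Proposition A.1.** *Suppose each agent's cost function is private and drawn independently from a known distribution on a finite set, with Assumption 1 holding for every realization. Let $K_i$ be her expected stand-alone loss. Then existence, parts (ii) and (iii), and the large-market conclusion of Theorem 1 hold, with $\ell_i(Q)$ in place of $\ell_i(a_i)$.*

PROOF: In the existence proof, use one best-response distribution for each cost type, and let $F_i$ be their mixture. The proof of (ii) uses the agent's optimality only through $S_i+\Pi_i\le K_i$, which holds because every type can work alone. The proof of (iii) uses $S_i+\Pi_i\le J_i(0)$, which holds because quality zero is free for every type. It also uses a lower bound on $v(1)$, which is now $w_i(Q,\mathbf q_{-i})$. □

### A.2 The Role of the Outside Option

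Consider the timing of [1]. Agents independently choose public efforts, each effort determines a quality distribution, and the platform then runs a revenue-maximizing Bayesian mechanism. The next two results show that the outside option is decisive under this timing too.

**Proposition A.2.** *Suppose that agents who are not allocated use their own data, and that Assumption 1(i) holds. Let $K_i$ be the least expected loss that agent $i$ can achieve alone. In every equilibrium, $\Pr(q_i\le q)\le K_i/\ell_i(q)$.*

PROOF: The platform's problem separates across agents, and it can post the price $w_i(q,\mathbf q_{-i})$. Hence $\Pi_i\ge\Pr(q_i\le q)\,\bar w_i(q)$. Also $S_i\ge\Pr(q_i\le q)\,\bar L_i(q)$. Add these and use $S_i+\Pi_i\le K_i$. □

**Proposition A.3.** *Consider the Gaussian effort game of [1], in which agents who are not allocated get value zero and the platform runs Algorithm 1 of [1]. In every equilibrium, total expected spending on effort is at most $\operatorname{rank}\Sigma$.*

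PROOF: An allocated agent has value $1-L_i(\mathbf q)$ and pays at least $1-L_i(0,\mathbf q_{-i})$. By Lemma C.2(i), her utility from the mechanism is at most $q_i/(\tau_i(\tau_i+q_i))\le q_iL_i(\mathbf q)$. Zero effort is free, so her expected spending is at most her expected utility from the mechanism. Sum over $i$ and apply Lemma C.2(ii). □

## B Proofs of Main Results

We first collect three properties of the pricing stage. Expectations in the lemma are over the rank.

**Lemma B.1.** *Let $v(1)>0$ and fix a price path for $v$.*

*(i) All prices lie in $[v(1),v(0)]$, and $R(0)=\mathbb E[\delta^Tp_T]\ge v(1)$. Almost every rank $u$ buys, and does so in a round that attains $\rho(v(u),\mathbf p)$.*

*(ii) Whenever $\Pr(T\ge j)>0$, we have $\mathbb E[1-\delta^{T-j}\mid T\ge j]\le(1-\delta)\,v(0)/v(1)$.*

*(iii) For $\gamma\in(0,1)$ and every integer $k\ge1$, we have $R(0)\ge(1-\gamma)(1-\delta^k)\,v(1-\gamma^k)$.*

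PROOF OF LEMMA B.1:

The value $R(u)$ is the maximum of $\sum_t\delta^t(y_{t+1}-y_t)P(y_{t+1})$ over non-decreasing sequences in $[u,1]$ with $y_0=u$. Lowering $y_0$ cannot reduce this sum. Replacing every $y_t$ by $\max(y_t,u')$ reduces it by at most $(u'-u)P(u)$. Therefore
$$0\le R(u)-R(u')\le(u'-u)P(u)\quad\text{for }u<u'.\tag{B.1}$$

(i) Equation (3) gives $P(1)=v(1)$ and $P\le v$. So prices lie in $[v(1),v(0)]$ and $R(u)\ge(1-u)v(1)$. In particular $u_1>0$. With $m_t:=u_{t+1}-u_t$, we have $R(u_j)=\sum_{t\ge j}\delta^{t-j}m_tp_t$. This tends to zero as $j\to\infty$, so $u_j\to1$. By (3),
$$\delta^t(z-p_t)-\delta^{t+1}(z-p_{t+1})=\delta^t(1-\delta)\big(z-v(u_{t+1})\big).$$
For $z=v(u)$ with $u\in(u_T,u_{T+1}]$, this is non-positive for $t<T$ and non-negative for $t\ge T$. Since $\delta^t(z-p_t)\to0$, round $T$ attains the rent.

(ii) The choice $y(u)$ is feasible at every $u'<u$, so $R(u')\ge R(u)+(u-u')P(y(u))$. By (B.1), $R$ is Lipschitz, and thus $-R'(u)\ge P(y(u))$ almost everywhere. Integrating (3) and using $R(1)=0$ gives
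$$\sum_{t\ge j}m_tp_t\le\int_{u_j}^1P(u)\,du\le(1-\delta)(1-u_j)v(0)+\delta R(u_j).$$
Subtract $R(u_j)$ and use $p_t\ge v(1)$ to obtain
$$v(1)\sum_{t\ge j}m_t(1-\delta^{t-j})\le(1-\delta)(1-u_j)v(0).$$
The claim follows because $\Pr(T\ge j)=1-u_j$.

(iii) Let $r(u):=R(u)/(1-u)$. An optimal continuation from $u$ charges at most $P(y(u))$ in every round, so $r(u)\le P(y(u))$. By (3), $P(u)\ge(1-\delta)v(u)+\delta r(u)$ for $u\in(0,1)$. Put $h_j:=1-\gamma^j$. Choosing $y=h_{j+1}$ in (2) at $u=h_j$ gives
$$r(h_j)\ge(1-\gamma)P(h_{j+1})+\delta\gamma\,r(h_{j+1})\ge(1-\gamma)(1-\delta)v(h_{j+1})+\delta\,r(h_{j+1}).$$
Iterate over $j=0,\dots,k-1$ and use $v(h_{j+1})\ge v(h_k)$. □

Parts (i) and (iii) hold trivially when $v\equiv0$.

PROOF OF THEOREM 1:

*Existence.* Describe the pricing to agent $i$ by a joint law $\mu_i$ of $(\mathbf q_{-i},\mathbf p)$ on $[0,Q]^{n-1}\times[0,1]^{\mathbb N}$, keeping only $p_0$ if $\delta=0$. The profiles $(F_i,\mu_i)_i$ form a convex, weakly compact set. Let $\Gamma_i$ be the set of triples $(F_i,\mathbf q_{-i},\mathbf p)$ such that $\mathbf p$ is a price path for the demand curve of $(F_i,\mathbf q_{-i})$.

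The set $\Gamma_i$ is closed. Along a convergent sequence of triples, the quantile functions converge at all but countably many points, and so do the demand curves. If $w_i(\cdot,\mathbf q_{-i})>0$ at the limit, the curves are eventually bounded away from zero and Lemma C.1 applies. Otherwise $w_i(\cdot,\mathbf q_{-i})\equiv0$ at the limit, and all prices tend to zero by Lemma B.1(i).

Map a profile to the set of all $(F_i',\mu_i')_i$ such that:

- $F_i'$ is supported on the minimizers of $J_i$, computed under $\mu_i$;
- $\mu_i'$ has first marginal $\prod_{j\ne i}F_j$ and is supported on the section of $\Gamma_i$ at $F_i$.

These sets are convex. They are non-empty by Lemma C.1 and measurable selection. The graph is closed, because $J_i$ is jointly continuous in $(q,\mu_i)$, the set $\Gamma_i$ is closed, and every support point of a weak limit is a limit of support points. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium.

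We now fix an equilibrium and drop the index $i$. By Lemma B.1(i), $S+\Pi=\min J$.

(i) Let $b$ be the largest point in the support of $F$. Every price is at least $v(1)=w(b,\mathbf q_{-i})$, so quality $b$ earns no rent. Thus
$$\ell(b)+c(b)=J(b)\le J(a)\le K.$$
By uniqueness of the stand-alone quality, $b=a$ and $\min J=K$.

(ii) Let $\gamma:=1-\beta$, $\zeta:=\log(1/\gamma)$, and $k:=\lceil\zeta/(1-\delta)\rceil$, so that $\delta^k\le\gamma$. Suppose that $\Pr(q>q^\circ)\le\gamma^k$. Then $F^{-1}(1-\gamma^k)\le q^\circ$, and Lemma B.1(iii) gives $\Pi\ge\beta^2\bar w(q^\circ)$. Also $S\ge\mathbb E\,\bar L(q)\ge\beta\bar L(q^\circ)$. Therefore
$$K\ge S+\Pi\ge\beta^2\ell(q^\circ)>\beta^3\ell(q^\circ)\ge K,$$
a contradiction. So $\Pr(q>q^\circ)>\gamma^k\ge e^{-\zeta(\zeta+1)/(1-\delta)}$. The bound on $\bar L(0)$ follows from independence and the monotonicity of $L$.

(iii) The agent can collect nothing, draw a uniform rank, and buy when that rank would. Her expected payment is then $\Pi$, so
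$$S+\Pi\le J(0)\le\bar L(0)+\mathbb E[1-\delta^T]+\Pi .$$
If $L(0,\mathbf q_{-i})\le\ell(a)/2$, then $v(1)\ge\ell(a)/2$, and Lemma B.1(ii) bounds the conditional mean of $1-\delta^T$ by $2(1-\delta)/\ell(a)$. By Markov's inequality, the opposite event has probability at most $2\bar L(0)/\ell(a)$. Since $\ell(a)\le1$, the bound follows.

In a large market, $q^\circ$ and $C$ can be chosen independently of $n$. By (ii) and (iii), the limit superior of the worst average loss is at most $2(1-\delta)/\min_i\ell_i(a_i)$, where the minimum is over the fixed finite set. □

PROOF OF THEOREM 2:

By Theorem 1(i), all qualities are at most $a$. Lemma C.2(i) then gives
$$L_i(\mathbf q)\ge L_i(a,\mathbf q_{-i})\ge L_i(0,\mathbf q_{-i})/(1+a).\tag{B.2}$$
By independence and Lemma C.2(ii),
$$\sum_i\mathbb E[q_i]\,\bar L_i(a)\le\mathbb E\sum_iq_iL_i(\mathbf q)\le d.\tag{B.3}$$

(i) Theorem 1(ii) gives $\mathbb E\,q_i\ge q^\circ\eta$, so $\sum_i\bar L_i(0)\le(1+a)d/(q^\circ\eta)$. Substitute this into Theorem 1(iii) and enlarge $C$.

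(ii) Let $\epsilon:=1-\delta$ and $k:=\lceil4/c\rceil$. Since $\epsilon\le\kappa/\log2$, we may choose $\kappa$ so that $k\epsilon\le1$.

*Late purchases are exponentially rare.* If $v\not\equiv0$, Lemma C.2(i) gives $v(0)/v(1)\le(1+a)^2=1/c$. Also $1-\delta^k\ge k\epsilon/2\ge2\epsilon/c$. Lemma B.1(ii) and Markov's inequality give $\Pr(T\ge j+k\mid T\ge j)\le1/2$. If $v\equiv0$, then $T=0$. Hence
$$\Pr(T>t)\le2\cdot2^{-t/k}\quad\text{for all }t\ge0.\tag{B.4}$$

*An agent who expects a good pool rarely collects.* Agent $i$ can draw her rank, collect nothing, and buy when that rank would. This leaves her payment unchanged and cannot reduce her loss. We have $\ell_i(0)-\ell_i(q_i)\le q_i$ and $L_i(0,\mathbf q_{-i})-L_i(\mathbf q)\le q_iL_i(0,\mathbf q_{-i})$. So (1) gives
$$c\,\mathbb E\,q_i\le\mathbb E\big[q_i(1-\delta^T)\big]+\bar L_i(0)\,\mathbb E\,q_i .$$
Since $1-\delta^T\le\epsilon T$, the first term on the right is at most $\frac c4\mathbb E\,q_i+a\Pr\big(T>\frac{c}{4\epsilon}\big)$. If $\bar L_i(0)\le c/2$, then (B.4) yields
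$$\mathbb E\,q_i\le\frac{8a}{c}\,2^{-c/(4k\epsilon)}.\tag{B.5}$$

*The pool cannot be good.* Suppose that $\bar L_i(0)\le c/2$ for all $i$. We have $n\le e^{\kappa/\epsilon}$ and $\epsilon\le\kappa/\log 2$. For $\kappa$ small enough in terms of $c$, (B.5) therefore gives $\sum_j\mathbb E\,q_j\le1$. With a common parameter, $L_i(\mathbf q)=1/(1+\sum_jq_j)$, so Jensen's inequality gives $\bar L_i(0)\ge1/2>c/2$. This is a contradiction.

Thus some $i$ has $\bar L_i(0)>c/2$, and (B.2) gives $\mathbb E\,L_i(\mathbf q)\ge c^{3/2}/2$. All agents have the same pooled error. □

PROOF OF THEOREM 3:

Drop the index $i$. Since $v(F(q))\ge w(q,\mathbf q_{-i})$ whenever $F(q)>0$,
$$R(0)=\max_u\,u\,v(u)\ge F(q)\,w(q,\mathbf q_{-i})\quad\text{for all }q.\tag{B.6}$$

The function $F\ell$ is upper semicontinuous. Let $q^*$ be its largest maximizer on $[0,a]$. Then $F(q^*)>0$. Moreover $q^*$ lies in the support of $F$: if $q^*=0$ it is an atom, and otherwise moving slightly left from a point outside the support would increase $F\ell$.

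Fix $\mathbf q_{-i}$ with $w>0$, and let $q:=F^{-1}(u_1)$ be the platform's threshold. If $q>q^*$, then
$$R(0)\le F(q)\ell(q)\,\frac{w(q,\mathbf q_{-i})}{\ell(q)}<F(q^*)\ell(q^*)\,\frac{w(q^*,\mathbf q_{-i})}{\ell(q^*)},$$
contradicting (B.6). So the price is always at least $w(q^*,\mathbf q_{-i})$, and $q^*$ earns no rent. Hence $\ell(q^*)+c(q^*)=J(q^*)=K$, which forces $q^*=a$. This proves $F\ell\le\ell(a)$.

It follows that $R(0)\le\max_qF(q)\ell(q)=\ell(a)$. With Lemma B.1(i), we get $\bar w(a)\le\Pi\le\ell(a)$. Now use $S=K-\Pi$. □

PROOF OF THEOREM 4:

By Lemma C.2(i), Theorem 3 applies and gives $F_i(q)\le(1+q)/(1+a)$. Integrating $1-F_i$ over $[0,a]$ proves (i). Part (ii) follows from (i), (B.3), and $d=a\sum_iL_i(a,\dots,a)$.

For (iii), the gain equals $\sum_i\Pi_i$ by Theorem 1(i). The second inequality follows from Lemma C.3(ii), as $4/27>1/7$. For the first, we use Lemma C.3(i). That lemma needs positive qualities, so we first move all qualities away from zero in a way that can only worsen the pool.

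*Step 1: Smoothing.* Let $x_i:=1/(1+q_i)$ and $x_0:=1/(1+a)$. Then $x_i\in[x_0,1]$ and $\Pr(x_i\ge t)\le x_0/t$. So
$$\mathbb E\,x_i\le x_0\big(1+\log(1/x_0)\big)=\xi^2 .$$
In particular $\mathbb E(\xi-x_i)^+\ge\mathbb E(\xi-x_i)\ge\xi(1-\xi)>0$. Define
$$\pi_i:=\frac{\mathbb E(x_i-\xi)^+}{\mathbb E(\xi-x_i)^+}.$$
Then $\pi_i<1$ and $\pi_i\le\Pr(x_i\ge\xi)/\xi$. Using independent coins, set $\hat x_i:=\xi$ with probability $\pi_i$, and $\hat x_i:=\min(x_i,\xi)$ otherwise. If $f$ is concave with supergradient $m$ at $\xi$, then
$$\mathbb Ef(\hat x_i)-\mathbb Ef(x_i)\ge m\big(\pi_i\,\mathbb E(\xi-x_i)^+-\mathbb E(x_i-\xi)^+\big)=0 .$$
Let $\hat q_i:=1/\hat x_i-1\in(0,a]$. Applying Lemma C.2(iii) to one coordinate at a time gives
$$\mathbb E\,w_i(q,\hat{\mathbf q}_{-i})\le\bar w_i(q)\quad\text{for every }q.\tag{B.7}$$

*Step 2: Comparison with revenue.* By Lemma C.2(i),
$$\phi_i(t):=\frac{\bar w_i(1/t-1)}{t}=\mathbb E\,\frac{(\tau_i-1)t}{1+(\tau_i-1)t}.$$
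So $0\le\phi_i'(t)\le\phi_i(t)/t$. By (B.6), $\Pr(x_i\ge t)\,t\,\phi_i(t)\le\Pi_i$ for $t\in[x_0,1]$. Therefore
$$\mathbb E\,\phi_i(x_i)=\phi_i(x_0)+\int_{x_0}^1\Pr(x_i\ge t)\,\phi_i'(t)\,dt\le\frac{\Pi_i}{x_0}+\int_{x_0}^1\frac{\Pi_i}{t^2}\,dt\le\frac{2\Pi_i}{x_0}.$$
Also $\pi_i\phi_i(\xi)\le\Pi_i/\xi^2\le\Pi_i/x_0$. Hence
$$\mathbb E\,\phi_i(\hat x_i)\le\mathbb E\,\phi_i(x_i)+\pi_i\phi_i(\xi)\le3(1+a)\Pi_i .$$

*Step 3: Conclusion.* By Lemma C.3(i), the bound $\hat x_i\le\xi$, independence, and (B.7),
$$H\le\sum_i\mathbb E\,\frac{w_i(\hat{\mathbf q})}{\hat x_i(1-\hat x_i)}\le\frac1{1-\xi}\sum_i\mathbb E\,\phi_i(\hat x_i)\le\frac{3(1+a)}{1-\xi}\sum_i\Pi_i .\qquad\square$$

## C Auxiliary Technical Lemmas

We use one published result on bargaining: *a demand curve that takes finitely many values, all positive, has a stationary solution* ([10, Theorem 1]; see [11] for the form (2)–(3)). The limit argument below is modeled on the existence proof in [11].

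**Lemma C.1.** *Let $v^k$ and $v$ be demand curves with values in $[\epsilon,1]$ for some $\epsilon>0$, such that $v^k\to v$ at all but countably many points. If $\mathbf p^k$ is a price path for $v^k$ and $\mathbf p^k\to\mathbf p$ coordinatewise, then $\mathbf p$ is a price path for $v$. In particular, every demand curve with $v(1)>0$ has a price path.*

PROOF OF LEMMA C.1:

*Properties of (2).* Let $P\ge\epsilon$ be non-increasing and left-continuous. If $y>y'$ are feasible and $P(y)=P(y')$, then (B.1) shows that $y$ is strictly better than $y'$. So distinct maximizers have distinct prices.

Next let $u<u'$, $y\in Y(u)$, and $y'\in Y(u')$, and suppose that $y>y'$. Adding the two optimality inequalities gives $(u'-u)(P(y)-P(y'))\ge0$. Then $P(y)=P(y')$, which contradicts the optimality of $y'$. Hence $y\le y'$.

It follows that $Y$ is single-valued outside a countable set. As $u'\uparrow u$, the points $y(u')$ increase to an element of $Y(u)$ that is at most $y(u)$, and so equals it. Thus $P(y(\cdot))$ is left-continuous.

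*The limit is a stationary solution.* Let $P^k,R^k,u_t^k$ generate $\mathbf p^k$. By the Helly and Arzelà–Ascoli theorems, we may pass to a subsequence along which:

- $P^k\to P$ at the continuity points in $(0,1)$ of a non-increasing, left-continuous $P\ge\epsilon$;
- $R^k\to R$ uniformly;
- $u^k_t\to u_t$ for every $t$.

By monotonicity and left-continuity,
$$y^k\to y>0\ \implies\ \limsup_kP^k(y^k)\le P(y)\ \text{ and }\ \limsup_kv^k(y^k)\le v(y).\tag{C.1}$$
We have $R(u)\ge(y-u)P(y)+\delta R(y)$ at continuity points $y\in(u,1)$, and hence for all $y\in[u,1]$.

Now suppose that $z^k\to z<1$, that $y^k\in Y^k(z^k)$ converges to $y$, and that $P^k(y^k)\to p$. Then $R(z)=(y-z)p+\delta R(y)$. Since $R(z)\ge(1-z)\epsilon>0$, we have $y>z$. By (C.1), $p\le P(y)$. Comparing with the previous inequality shows that $R$ solves (2) and that
$$y\in Y(z),\qquad p=P(y).\tag{C.2}$$
So (3) passes to the limit at each $u\in(0,1)$ where $P^k(u)\to P(u)$, $v^k(u)\to v(u)$, and $Y(u)$ is a singleton. These points are dense and both sides of (3) are left-continuous. Thus (3) holds on $(0,1]$.

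*The limit is a price path.* By (C.2), $u_1\in Y(0)$ and $p_0=P(u_1)$. This settles the case $\delta=0$. Let $\delta>0$, and suppose that $p_{t-1}=P(u_t)$ for some $t\ge1$. We have
$$p^k_{t-1}=(1-\delta)v^k(u_t^k)+\delta p_t^k .$$
Taking limits and using (C.1) and (3) gives $p_t\ge P(y(u_t))$.

If $u_t<1$, then (C.2) gives $u_{t+1}\in Y(u_t)$ and $p_t=P(u_{t+1})\le P(y(u_t))$. The two maximizers have equal prices, so $u_{t+1}=y(u_t)$. If $u_t=1$, then $u_{t+1}=1$, and (C.1) gives $p_t\le P(1)$, so $p_t=P(1)$. This completes the induction.

For the last claim, approximate $v$ by positive step functions and take a convergent subsequence of their price paths. □

**Lemma C.2.** *For Gaussian signals, let $\tau_i:=1/\operatorname{Var}(\theta_i\mid\mathbf s_{-i})\ge1$, a function of $\mathbf q_{-i}$.*

*(i) $L_i(\mathbf q)=\dfrac1{\tau_i+q_i}$ and $w_i(\mathbf q)=\dfrac{\tau_i-1}{(1+q_i)(\tau_i+q_i)}$.*

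*(ii) $\sum_iq_iL_i(\mathbf q)\le\operatorname{rank}\Sigma$. If all $q_i\le a$, the sum is at most $d$, with equality when all $q_i=a$.*

*(iii) For each $j$, with the other qualities fixed, $L_i$ is concave in $x_j=1/(1+q_j)$.*

PROOF OF LEMMA C.2:

(i) Given $\mathbf s_{-i}$, the parameter $\theta_i$ is Gaussian with precision $\tau_i$, and $s_i$ adds precision $q_i$.

(ii) Let $D:=\operatorname{diag}(\mathbf q)$ and $A:=\Sigma^{1/2}D\Sigma^{1/2}$. The posterior covariance is $G=\Sigma^{1/2}(I+A)^{-1}\Sigma^{1/2}$. So $\sum_iq_iL_i=\operatorname{tr}[A(I+A)^{-1}]$. This is at most the rank of $A$ and is monotone in $A$. If all $q_i\le a$, then $A\preceq a\Sigma$.

(iii) Let $V$ be the covariance of $\boldsymbol\theta$ given $\mathbf s_{-j}$, and let $\nu:=V_{jj}\in(0,1]$. Then
$$L_i=V_{ii}-V_{ij}^2\,\frac{1-x_j}{\nu+(1-\nu)x_j}.$$
Its derivative in $x_j$ is $V_{ij}^2/(\nu+(1-\nu)x_j)^2$, which is non-increasing. □

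**Lemma C.3.** *In the Gaussian model:*

*(i) if $\mathbf q\in(0,a]^n$ and $x_i=1/(1+q_i)$, then $\displaystyle\sum_i\frac{w_i(\mathbf q)}{x_i(1-x_i)}\ge H$;*

*(ii) $\displaystyle nK-S^*\le\frac{9H}{4(1+a)}$.*

PROOF OF LEMMA C.3:

(i) Let $b_i:=1/q_i=x_i/(1-x_i)$, $B:=\operatorname{diag}(b_i)$, $M:=\Sigma+B$, and $N:=\Sigma-I$. The posterior covariance is $B-BM^{-1}B$, so
$$w_i=b_i^2(M^{-1})_{ii}-\frac{b_i^2}{1+b_i}.$$
Since $N=M-(I+B)$ and $M_{ii}=1+b_i$, we also have
$$(NM^{-1}N)_{ii}=(1+b_i)^2(M^{-1})_{ii}-(1+b_i).$$
Hence $w_i=x_i^2(NM^{-1}N)_{ii}$, and the sum in question equals
$$\operatorname{tr}(BNM^{-1}N)=\operatorname{tr}(MNM^{-1}N)-\operatorname{tr}(N\Sigma N\,M^{-1}).$$
In an eigenbasis of $M$ with eigenvalues $\mu_j$, the first trace is $\sum_{j,k}N_{jk}^2\,\mu_j/\mu_k$. By the symmetry of $N$, this is at least $\operatorname{tr}N^2$. For the second trace, $N\Sigma N\succeq0$ and $M^{-1}\preceq(\Sigma+I/a)^{-1}$. The difference is therefore at least
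$$\sum_k(\lambda_k-1)^2\Big(1-\frac{\lambda_k}{\lambda_k+1/a}\Big)=H.$$

(ii) Fix any $\mathbf q\ge0$, and let $D$, $A$, $G$ be as in the proof of Lemma C.2. Let $e_k$ be orthonormal eigenvectors of $\Sigma$ and $z_k:=e_k^\top De_k$, so that $\sum_kz_k=\sum_iq_i$. By the Cauchy–Schwarz inequality,
$$e_k^\top Ge_k=\lambda_k\,e_k^\top(I+A)^{-1}e_k\ge\frac{\lambda_k}{1+\lambda_kz_k}.$$
So $S^*\ge\sum_kg(\lambda_k)$, where
$$g(\lambda):=\min_{z\ge0}\Big\{\frac{\lambda}{1+\lambda z}+cz\Big\}=\begin{cases}\lambda,&\lambda\le\sqrt c,\\ 2\sqrt c-c/\lambda,&\lambda\ge\sqrt c.\end{cases}$$
As $\sum_k(\lambda_k-1)=0$, we get $nK-S^*\le\sum_k\psi(\lambda_k)$ with $\psi(\lambda):=K+c(\lambda-1)-g(\lambda)$. Since $c=(1+a)^{-2}$, it suffices to show that
$$\psi(\lambda)\le\tfrac94\,c\,(1+a)\,\frac{(\lambda-1)^2}{1+a\lambda}.$$

For $\lambda\ge\sqrt c$, we have $\psi(\lambda)=c(\lambda-1)^2/\lambda$, and $(1+a\lambda)/\lambda\le1+2a\le\frac94(1+a)$.

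For $\lambda\le\sqrt c$, we have $\psi(\lambda)=ca\,(2-(2+a)\lambda)$. With $t:=a\lambda/(1-\lambda)\in[0,1]$,
$$\frac{\psi(\lambda)(1+a\lambda)}{c(1-\lambda)^2}=(2-t)\big(a+(1+a)t\big)\le(1+a)(2-t)(1+t)\le\tfrac94(1+a).\qquad\square$$
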